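# Perishable Inventory Systems with Random Lifetimes: Limits of Convexity for Base-Stock Policies and Regret Lower Bounds

Claude

*Autonomous unpublished manuscript*

Zhang, Chao and Shi (2018) proved that the cost of a base-stock policy for a fixed-lifetime product is convex in the base-stock level. Their subgradient algorithm learns the best level with regret $O(\sqrt T)$, or $O(\log T)$ when the demand density is bounded below. They left random lifetimes open. We study that extension with i.i.d. demand, lost sales, zero lead time, FIFO issuing, and expiry times that are not known in advance.

When each age class loses a fixed fraction per period, the cost is convex for all demand distributions if and only if that fraction is nondecreasing in age. When whole deliveries expire independently, even a nondecreasing hazard rate is insufficient: adding an arbitrarily small constant risk of loss to a fixed lifetime of three or more periods destroys convexity. In each of these failures, and for all positive cost parameters, the cost can take any smooth shape on an interval, up to scale, while the density stays bounded below. The minimax regret is then $\Theta(\sqrt T)$ among policies that change their level only at stockouts. It is $\Theta(T^{2/3})$ among those that use only cycle lengths and cycle subgradients. If each delivery lasts either one period or a fixed $m\ge3$ periods, the square-root lower bound holds for all policies.

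*Key words:* inventory, random lifetimes, base-stock policy, convexity, censored demand, lower bounds

## 1. Introduction

Many perishable products have no dependable expiry date. Produce rots at a rate that changes with age, and a shipment can be lost to contamination long before its nominal life ends. A later delivery may then expire before an earlier one. Most structural results for random lifetimes assume that such crossing never occurs. We ask which guarantees survive without that assumption, and how much a learning firm must lose when they do not.

### 1.1. Model, Benchmark, and Objective

We start from the periodic-review model of Zhang et al. (2018), hereafter ZCS. Orders arrive immediately, the oldest stock is issued first, and unmet demand is lost and unobserved. The firm pays holding, lost-sales and outdating costs. It does not know the demand distribution, and its benchmark is the best constant base-stock level.

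The cycle-update policy (CUP) of ZCS holds its level until a stockout and then takes a step along the subgradient of that cycle's cost. Their concluding section proposes stochastic lifetimes as a research direction and suggests that a non-crossing assumption may be needed.

We change only the way stock expires. Under *proportional spoilage*, each age class loses a fixed fraction per period, as a large population of independent units would. Under *batch spoilage*, each delivery has one independent random lifetime shared by all its units.

### 1.2. Main Results and Contributions

**The boundary of convexity.** Convexity holds on every sample path if older stock always loses at least as large a fraction as younger stock (Theorem 1). We call such spoilage *ordered*. It permits crossing. For proportional spoilage, this condition is also necessary for convexity under all demand distributions. For batch spoilage, we give a broad class of counterexamples, some with nondecreasing hazard rates. When the batch lifetime takes two values, non-crossing is necessary and sufficient (Theorem 2 and Corollary 1).

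**Arbitrary cost curves.** All our counterexamples share a property that we call *irregularity*. For an irregular spoilage law and any positive costs, every twice continuously differentiable function is the cost curve on some interval, up to a positive factor and an additive constant (Theorem 3). The demand distributions used satisfy the assumption under which ZCS obtain logarithmic regret.

**Tight regret bounds.** Under that assumption, Theorems 4 and 5 give the following worst-case rates.

| Spoilage law | Policies that change level only at stockouts | Those that use only cycle lengths and subgradients |
|---|---|---|
| Ordered | $O(\log T)$ | $O(\log T)$, by CUP |
| Irregular | $\Theta(\sqrt T)$ | $\Theta(T^{2/3})$ |

The lower bounds hold for suitable constants in the assumption, which depend on the spoilage law and the costs but not on $T$. Thus, for irregular spoilage, no choice of step sizes or restarts lets CUP keep even its $O(\sqrt T)$ guarantee. If each delivery has an arbitrarily small chance of expiring after one period and otherwise lasts $m\ge3$ periods, no policy of any kind keeps the $O(\log T)$ guarantee.

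### 1.3. Relevant Literature

**Perishable inventory systems.** For fixed lifetimes, Chazan and Gal (1977) proved convexity of expected outdating, and ZCS proved the sample-path version. Bu et al. (2023) showed that base-stock policies are asymptotically optimal in several regimes. Nahmias (1977), Chen et al. (2014) and Chao et al. (2015) treat random lifetimes under a non-crossing assumption.

The closest negative result we know is due to Abouee-Mehrizi et al. (2023). They show numerically that the value function can be nonconvex when the shelf-life distribution depends on the order size. Our lifetimes are exogenous, and our results concern the long-run cost of base-stock policies. Hazard-rate monotonicity plays a related role in fluid queues with abandonment (Bassamboo and Randhawa 2016).

**Nonparametric algorithms for inventory models.** Besbes and Muharremoglu (2013) give regret lower bounds for the newsvendor. The square-root lower bound that ZCS derive from that work does not apply when the density is bounded below, whereas ours does. Later results of Agrawal and Jia (2022), Hihat et al. (2023) and Pineci and Xu (2026) rely on convex costs.

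Our learning arguments use known tools. Eliminating levels from above by simulating lower ones appears in Yuan et al. (2021) and Amiri et al. (2026). The horizon-dependent tolerance follows an idea of Audibert and Bubeck (2009). The exponent $2/3$ arises when only costly actions are informative, as in partial monitoring and bilateral trade (Cesa-Bianchi et al. 2006, 2024). Our contribution is to identify lifetime laws that create these obstacles and to construct the instances.

### 1.4. General Notation

We write $x^+=\max(x,0)$ and $x^-=(-x)^+$. The projection onto an interval $I$ is $\mathbf P_I$, and $C'_-$ is the left derivative of $C$. All proofs are in the Electronic Companion.

## 2. Perishable Inventory Systems with Random Lifetimes

**System dynamics.** Demands $D_t\ge0$ are i.i.d. with distribution function $F$, and the system starts empty. Delivery $t$ is the order placed in period $t$, when it has age 1. Each period runs as follows.

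(a) The firm orders. Let $z_{t,j}$ be the resulting stock of age $j$, and let $S_t=\sum_jz_{t,j}$.

(b) Demand is served from the oldest stock, leaving
$$y_{t,j}=\min\Big\{z_{t,j},\Big(\sum_{i\ge j}z_{t,i}-D_t\Big)^+\Big\}.\tag{1}$$

(c) A fraction $\xi_{t,j}\in[0,1]$ of the stock of age $j$ expires. The outdated quantity and the surviving stock are
$$o_t=\sum_j\xi_{t,j}y_{t,j},\qquad z_{t+1,j+1}=(1-\xi_{t,j})y_{t,j}.\tag{2}$$

(d) The firm observes its sales and the outdated quantity of each age. It pays $h(S_t-D_t)^++p(D_t-S_t)^++\theta o_t$, where $h,p,\theta>0$ are known.

Subtracting $pD_t$ changes no comparison between policies, so we work with
$$c_t=(h+p)(S_t-D_t)^+-pS_t+\theta o_t.$$

**Spoilage laws.** The vectors $\xi_t=(\xi_{t,1},\xi_{t,2},\ldots)$ are i.i.d. and independent of demand. Their distribution is the *spoilage law*, and we put $\alpha_j=\mathbb E\xi_{t,j}$.

A lifetime $M\in\{1,2,\ldots,\infty\}$ has hazard rates $\alpha_j=\mathbb P(M=j\mid M\ge j)$, taken to be 1 when $\mathbb P(M\ge j)=0$. It defines two spoilage laws:

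- *Proportional spoilage:* $\xi_{t,j}=\alpha_j$.
- *Batch spoilage:* the $\xi_{t,j}$ are independent Bernoulli($\alpha_j$) variables. Equivalently, the deliveries have i.i.d. lifetimes $M_1,M_2,\ldots$.

Both reduce to the ZCS model when $M$ is constant.

**The benchmark.** Write $y_t(S)$, $o_t(S)$ and $c_t(S)$ for the quantities under a constant level $S$. Let
$$C(S)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb Ec_t(S).$$
The following corresponds to Assumption 2 of ZCS.

**Assumption 1.** *For a known interval $I=[\underline S,\bar S]\subset(0,\infty)$ and known $\lambda,\mu>0$:*

*(i) $C$ attains its minimum $C^*$ over $[0,\infty)$ at some $S^*\in I$;*

*(ii) $\mathbb P(D_t\ge\bar S)\ge\mu$;*

*(iii) demand has a density that is at least $\lambda$ on $I$.*

The regret of a nonanticipating policy is $\mathcal R_T=\mathbb E\sum_{t\le T}(c_t-c_t(S^*))$. We put $K=\max(h+\theta,p)$ and $K_0=4K\bar S/\mu$.

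**Proposition 1.** *For every spoilage law, every sample path and $x\le S$, we have $y_t(x)\le y_t(S)$ componentwise. The function $c_t(\cdot)$ is piecewise affine and $K$-Lipschitz, with $c_t(0)=0$. Observations made at level $S$ determine $c_t(x)$. Moreover,*
$$\int_x^S\big((h+p)F-p\big)\le C(S)-C(x)\le\int_x^S\big((h+p+\theta)F-p\big).\tag{3}$$

**Two classes of policies.** A *cycle* ends whenever $D_t\ge S_t$. A *cycle policy* uses levels in $[0,\bar S]$ and changes its level only between cycles.

Consider a cycle with level $S$ and length $\ell$. For $x\le S$, let $G(x)$ be the cost that level $x$ would have incurred in these $\ell$ periods, starting empty. Proposition 1 shows that the firm can compute $G$. The *cycle subgradient* is $g=G'_-(S)$, with $g=-p$ if $S=0$. We keep this name from ZCS even when $G$ is not convex.

A *subgradient policy* is a cycle policy that uses the data only through the past triples $(S,\ell,g)$. It may be randomized and may depend on $T$. CUP is a subgradient policy.

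## 3. Convexity and Its Failure for Base-Stock Policies

Call a spoilage law *ordered* if $\xi_{t,1}\le\xi_{t,2}\le\cdots$ almost surely. This covers proportional spoilage with nondecreasing hazard rates. It also covers the non-crossing model in which, each period, all stock above a random age expires.

**Theorem 1.** *For an ordered spoilage law and every $T$, the total cost $\sum_{t\le T}c_t(S)$ is almost surely convex in $S$.*

To go in the other direction, we look at the first period in which expected outdating stops being affine in $S$.

**Definition 1.** For a smooth density $\varphi$ with compact support in $(0,\infty)$, let $w_k(S)=\mathbb Eo_k(S)$ when demands have density $\varphi$. A spoilage law is *irregular* if there are such a $\varphi$, an open interval $J$ to the right of its support, and an integer $n$ such that $w_1,\ldots,w_{n-1}$ are affine on $J$ and $w_n$ is not convex on $J$.

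**Theorem 2.** *(a) Proportional spoilage is irregular if $\alpha_n<\alpha_{n-1}$ for some $n$.*

*(b) Suppose the hazard rates are not all equal, and let $r=\min\{j:\alpha_j>0\}$. Batch spoilage is irregular if $\alpha_n\le\alpha_r<1$ for some $n>r$.*

Irregularity concerns only finitely many periods. The next theorem turns it into control over the shape of the long-run cost.

**Theorem 3.** *Fix an irregular spoilage law and any $h,p,\theta>0$. There exist $I,\lambda,\mu$, an interval $[u,v]\subset I$ with $u<v$, and $c_0>0$ with the following property. For every $\psi\in C^2$ with compact support in $(u,v)$ and $|\psi''|\le c_0$, there is a bounded demand distribution $F_\psi$ satisfying Assumption 1 such that*

- *$C-\psi$ is constant on $[u,v]$;*
- *$C$ is decreasing on $[0,u]$ and increasing on $[v,\infty)$.*

Any $C^2$ function on a compact subinterval of $(u,v)$ can be extended and rescaled to such a $\psi$. In particular, $C$ can have arbitrarily many strict local minima.

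The construction mixes occasional low demands with demands large enough to reset the age distribution. On $I$, the derivative of the cost becomes a positive multiple of $F(S)-Q(S)$. This is the newsvendor formula, except that the critical fractile $Q$ increases with $S$. The low demands determine $Q$, so we can choose the high demands to make $F$ cross $Q$ wherever we wish.

**Corollary 1.** *Fix $h,p,\theta>0$.*

*(a) Under proportional spoilage, $C$ is convex for every demand distribution if and only if the hazard rates are nondecreasing.*

*(b) Under batch spoilage with exactly two possible lifetimes $m_1<m_2$, $C$ is convex for every demand distribution if and only if $m_2=m_1+1$, that is, if and only if expiry dates cannot cross.*

*(c) Under batch spoilage with $\alpha_1=\cdots=\alpha_{m-1}=a\in(0,1)$ and $\alpha_m=1$, where $m\ge3$, $C$ is not quasi-convex for some demand distribution.*

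Each law here is either ordered or covered by Theorem 2, so the corollary follows from Theorems 1–3.

The lifetime in part (c) gives a convex cost under proportional spoilage. The failure therefore comes from units expiring together. When an old delivery is lost, the demand it would have served moves to the next delivery, so the fate of a unit depends on which other units share its lifetime.

**Example 1.** The nonconvexity can be large. Take batch spoilage with $M=1$ with probability $a$ and $M=\infty$ otherwise. Let $p=\theta=1$ and $h=a^2$. Demand is 1 with probability $1-a/2$ and $N>2$ otherwise. In this example we use the original cost, without subtracting $pD_t$.

The slope of the cost is $-1$ on $(0,1)$ and $(a+a^2)(1-a/2)-a/2>0$ on $(1,2)$. Hence $S=1$ is a strict local minimum, with cost $a(N-1)/2$.

At $S=N$ no sales are lost, and the outdating rate is at most $a$ times the order rate. The cost is therefore at most $a^2N+a\,\mathbb ED/(1-a)$. For $N\ge1/a$, the local minimum costs $\Omega(1/a)$ times the optimum as $a\to0$. With $a=0.01$ and $N=1000$, the factor exceeds 30. □

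## 4. Nonparametric Algorithms

In our notation, CUP sets the level of cycle $k+1$ to
$$S_{(k+1)}=\mathbf P_I\Big(S_{(k)}-\frac{g_k}{(h+p)\lambda k}\Big).$$
The next two algorithms do not need convexity. They use the horizon $T$, but neither the demand distribution nor the spoilage law.

**Algorithm 1 (Elimination from above).**

*Initialization.* Let $A_1$ consist of $T+1$ equally spaced points spanning $I$.

*Main step.* In stage $k=1,2,\ldots$, run $n_k=2^k$ cycles at level $\max A_k$. Let $\hat G_k$ be the average of their functions $G$. With $\tau_k=T^{1/4}n_k^{-3/4}$, set
$$A_{k+1}=\big\{x\in A_k:\hat G_k(x)\le\min_{A_k}\hat G_k+2\tau_k\big\}.$$

**Algorithm 2 (Integration of subgradients).**

*Initialization.* Let $n=\lceil T^{2/3}\rceil$, and let $\underline S=x_0<\cdots<x_n=\bar S$ be equally spaced.

*Main step.* For $i=1,\ldots,n$, draw a level uniformly from $[x_{i-1},x_i]$ and run two cycles at it. Let $\hat g_i$ be the first cycle's subgradient if the second cycle has length one, and zero otherwise. Afterwards, use a level $x_j$ that minimizes $\sum_{i\le j}\hat g_i$ over $0\le j\le n$.

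**Theorem 4.** *(a) For an ordered spoilage law, under Assumption 1, CUP satisfies*
$$\mathcal R_T\le\frac{K^2(1+\log T)}{(h+p)\lambda\mu^2}+K_0.$$

*(b) For every spoilage law, under Assumption 1(i)–(ii), the cycle policy in Algorithm 1 satisfies $\mathcal R_T\le K_1\sqrt T$, and the subgradient policy in Algorithm 2 satisfies $\mathcal R_T\le K_1T^{2/3}$. The constant $K_1$ depends only on $K$, $\bar S$ and $\mu$.*

## 5. Lower Bounds on Regret

For irregular spoilage, neither rate in Theorem 4(b) can be improved within its policy class, even with the density bounded below.

**Theorem 5.** *Fix an irregular spoilage law, known to the firm, and any $h,p,\theta>0$. There exist $I,\lambda,\mu$ and $K_2>0$ such that the following hold for all sufficiently large $T$.*

*(a) Every cycle policy has $\mathcal R_T\ge K_2\sqrt T$ for some demand distribution satisfying Assumption 1. This holds even if demand is uncensored.*

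*(b) Every subgradient policy has $\mathcal R_T\ge K_2T^{2/3}$ for some such distribution.*

*(c) Consider batch spoilage with $M=1$ with probability $a\in(0,1)$ and $M=m$ otherwise, where $3\le m\le\infty$. Then (a) holds for every nonanticipating policy.*

The proof uses Theorem 3 to create two local minima of nearly equal cost. Subgradients observed near either minimum carry no information about which is better. A subgradient policy must therefore spend time at costly levels to compare them. Algorithm 1 avoids this by simulating the lower minimum while it operates at the higher one.

Part (c) needs a separate argument, because an age-dependent policy might outperform the base-stock benchmark. We use a potential function to rule this out on the instances constructed.

## 6. Concluding Remarks

For proportional spoilage, the classification is complete. Convexity and the logarithmic guarantee of CUP extend exactly to nondecreasing hazard rates.

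For batch spoilage, one case remains open. Geometric lifetimes give a convex cost, since expected outdating is $\alpha_1\mathbb E(S-D)^+$. We have not classified crossing lifetimes whose later hazard rates all exceed the first positive one, such as the uniform distribution on $\{1,2,3\}$.

Our lower bounds are worst-case statements, and the constants $\lambda$ and $K_2$ produced by the construction can be small. They also assume that expiry times are not observed in advance. Issuing by printed expiry date is a different model.

---

# Electronic Companion

## Proof of Proposition 1

Under a constant level, $z_{1,1}=S$ and $z_{t+1,1}=\min(S,D_t)+o_t$. This expression and those in (1)–(2) are nondecreasing in $S$ and in the stock vector. By induction, $y_t(x)\le y_t(S)$. Since $\sum_jy_{t,j}(S)=(S-D_t)^+$,
$$0\le o_t(S)-o_t(x)\le(S-D_t)^+-(x-D_t)^+.\tag{EC.1}$$
This gives the Lipschitz bound, and taking expectations gives (3). The recursion uses finitely many affine operations, maxima and minima, so $c_t$ is piecewise affine.

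To simulate level $x$, one needs $\min(x,D_t)$ and those $\xi_{t,j}$ for which $y_{t,j}(x)>0$. Sales at level $S$ determine the former. The latter are observed because $y_{t,j}(S)\ge y_{t,j}(x)>0$. **Q.E.D.**

## Proof of Theorem 1

It suffices to show that $O_t=o_1+\cdots+o_{t-1}$ is convex in $S$. Define
$$U_{t,j}=O_t+\sum_{i\ge j}z_{t,i},\qquad V_{t,j}=O_t+\sum_{i\ge j}y_{t,i}=\max\{U_{t,j}-D_t,\,O_t\}.$$
With $\xi_{t,0}=0$, equation (2) and summation by parts give
$$U_{t+1,j+1}=V_{t,j}+\sum_{i<j}\xi_{t,i}(V_{t,i}-V_{t,i+1})=\sum_{i<j}(\xi_{t,i}-\xi_{t,i-1})V_{t,i}+(1-\xi_{t,j-1})V_{t,j}.$$
For ordered spoilage, all coefficients in the last expression are nonnegative. Also $O_{t+1}=U_{t+1,t+2}$ and $U_{t+1,1}=O_{t+1}+S$.

Hence convexity of $O_t$ and of all $U_{t,j}$ passes from $t$ to $t+1$. At $t=1$ these functions are linear. **Q.E.D.**

## Proof of Theorem 2

In each case we specify a finite set $\mathcal A$ and a number $s$. We take $J=(s-\frac14,s+\frac14)$, and a smooth density $\varphi$ that is positive exactly on the open $\eta$-neighborhood of $\mathcal A$. Here $\eta>0$ is sufficiently small, depending on the spoilage law. "Affine" means affine in $S\in J$. In every case $S$ exceeds all possible demands, so no stockout occurs.

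**Part (a).** Let $P_k=\prod_{j\le k}(1-\alpha_j)$. Since $\alpha_n<1$, our convention on hazard rates gives $P_{n-1}>0$. Take $\mathcal A=\{1\}$ and $s=\sum_{k=1}^n1/P_{k-1}\ge2$. Put
$$H_t=P_{t-1}\Big(S-\sum_{k\le t}D_k/P_{k-1}\Big).$$

For $t<n$ we have $H_t>0$, and $H_t$ is what remains of delivery 1 after demand in period $t$. No other delivery is issued before period $n$. Thus $o_1,\ldots,o_{n-1}$ and $z_n$ are affine.

In period $n$, delivery 1 retains $H_n^+$. The excess demand $H_n^-\le P_{n-1}/4+O(\eta)$ is met by delivery 2, which holds at least $D_1P_{n-2}$. Therefore
$$o_n=\text{affine}+\alpha_nH_n^+-\alpha_{n-1}H_n^-=\text{affine}+(\alpha_n-\alpha_{n-1})H_n^+.$$
Since $H_n$ changes sign in $J$, the function $w_n$ is concave and not affine.

**Part (b).** We treat three cases.

1. For some $n>r$, we have $\alpha_n<\alpha_{n-1}$ and $\alpha_n\le\alpha_j$ for all $r\le j<n$.
2. $r\ge2$ and $\alpha_r=\alpha_{r+1}=a\in(0,1)$.
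3. For some $n\ge3$, we have $0<\alpha_1=\cdots=\alpha_{n-1}=a<\alpha_n$.

These cases are exhaustive. The least $n>r$ with $\alpha_n\le\alpha_r$ gives Case 1 unless $\alpha_{r+1}=\alpha_r$. If that equality holds and $r\ge2$, we are in Case 2. If it holds and $r=1$, the first hazard rate different from $\alpha_1$ gives Case 1 or Case 3.

*Case 1.* Take $\mathcal A=\{1\}$ and $s=n$, and fix all demands and lifetimes. Mark delivery 1. Whenever the marked delivery expires, move the mark to the next order. Until the marked delivery is exhausted, its content is $S$ plus a constant, and all other contents do not depend on $S$.

After demand in period $t\le n$, the marked content is at least $S-D_1-\cdots-D_t$. If the mark has moved, it exceeds this bound by at least $1-\eta$, because the replacing order also replaces one period's sales. So the marked delivery cannot be exhausted before period $n$, and it can be exhausted in period $n$ only if $M_1\ge n$. In particular, $w_1,\ldots,w_{n-1}$ are affine.

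Suppose $M_1\ge n$, and put $X=S-D_1-\cdots-D_n$. Delivery 1 retains $X^+$. The excess $X^-\le\frac14+O(\eta)$ is met by the oldest other surviving delivery, which holds at least $1-\eta$.

Let $N$ be the age of that delivery. It depends only on $\xi_1,\ldots,\xi_{n-1}$. Also $r\le N\le n-1$, because the delivery of age $r$ has not yet been at risk. Hence
$$w_n=\text{affine}+\mathbb E[\alpha_n-\alpha_N;\,M_1\ge n]\cdot\mathbb EX^+.\tag{EC.2}$$
The coefficient is negative, since $\alpha_n\le\alpha_N$ always and $\{M_1\ge n,\,N=n-1\}$ has positive probability. As $X$ changes sign in $J$, the function $w_n$ is not convex.

*Case 2.* Take $\mathcal A=\{1\}$ and $s=r+1$. The derivation of (EC.2) applies with $n=r+1$ and gives coefficient zero. So $w_1,\ldots,w_{r+1}$ are affine. We compute $w_{r+2}$.

If $M_1=r$, the mark moves to delivery $r+1$, of size at least $\frac74-O(\eta)$. In period $r+1$, delivery 2 absorbs all but $O(\eta)$ of the demand, and the marked delivery is not at risk. It is therefore not exhausted in period $r+2$, and $o_{r+2}$ is affine.

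Now suppose $M_1>r$, which has probability $1-a$. Put $X=S-D_1-\cdots-D_{r+1}$ and $Y=D_2-D_{r+2}$. After demand in period $r+1$, deliveries 1, 2 and 3 hold $X^+$, $D_1-X^-$ and $D_2$. Let $\sigma_1,\sigma_2$ indicate whether deliveries 1 and 2 survive that period. They are independent Bernoulli($1-a$) variables.

In period $r+2$, nothing of delivery 1 is left after demand. Deliveries 2 and 3 have hazard rate $a$, and later deliveries have hazard rate zero. The conditional expected outdating is thus
$$a\big(\sigma_1X^++\sigma_2(D_1-X^-)+Y\big)^+.$$
This is affine when $\sigma_1=\sigma_2$. The other two outcomes give
$$w_{r+2}=\text{affine}+a^2(1-a)^2\,\mathbb E\big[(X^++Y)^+-X^-\big].$$
The last expectation has derivative $1-\mathbb P(0<X<-Y)$. This equals 1 near the left end of $J$ and is less than 1 at $S=s$. Hence $w_{r+2}$ is not convex.

*Case 3.* Take $\mathcal A=\{1,n+1\}$ and $s=n+2$. For $3\le k\le n+1$, a sum of $k$ elements of $\mathcal A$ is at most $n+1$ or at least $n+3$. So no sum of $k$ demands lies in $J$. We have
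$$w_t=a(S-\mathbb ED_t)+\sum_{j\ge n}(\alpha_j-a)\,\mathbb Ey_{t,j}.$$
If delivery 1 has not expired, it holds $(S-D_1-\cdots-D_t)^+$ after demand in period $t$. This is affine for $t=n$ and $t=n+1$. Thus $w_1,\ldots,w_n$ are affine, and
$$w_{n+1}=\text{affine}+(\alpha_n-a)\,\mathbb Ey_{n+1,n}.$$

The quantity $y_{n+1,n}$ is what remains of delivery 2, and it vanishes unless $M_2\ge n$. Suppose $M_2\ge n$. If $M_1=1$, it equals $(S-D_2-\cdots-D_{n+1})^+$, which is affine. If $k=\min(M_1,n+1)\ge2$, it equals
$$\big(\min\{D_1,\,S-D_2-\cdots-D_k\}-D_{k+1}-\cdots-D_{n+1}\big)^+.$$
The only possible convex kink is at $D_2+\cdots+D_{n+1}\notin J$, so this function is concave on $J$.

With positive probability, $M_1=2$, $M_2\ge n$, $D_1$ is near $n+1$, and $D_2,\ldots,D_{n+1}$ are near 1. On that event the slope drops from 1 to 0 at $D_1+D_2\in J$. Hence $w_{n+1}$ is concave and not affine. **Q.E.D.**

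## Proof of Theorem 3

Take $\varphi$, $J$ and $n$ from Definition 1, and let $\delta>0$ be the smallest point of the support of $\varphi$.

**Step 1: A strictly concave series.** For fixed spoilage fractions, $o_k$ is positively homogeneous in the level and the demands. Let $\bar o_k(d)\in[0,1]$ be its mean at level 1 and demands $d=(d_1,\ldots,d_k)$. A change of variables gives
$$w_k(S)=S\int\bar o_k(d)\prod_{j=1}^kS\varphi(Sd_j)\,\mathrm dd.$$
Each factor $S\varphi(S\,\cdot)$ has $L^1$ norm one. Its first two derivatives in $S$ have locally bounded $L^1$ norms. Differentiating under the integral shows that $w_k\in C^2(0,\infty)$ and $w_k''=O(k^2)$, locally uniformly in $S$. Also $0\le w_k'\le1$ by (EC.1).

For $\varepsilon\in(0,1)$, define
$$W(S)=(1-\varepsilon)\sum_{k\ge1}\varepsilon^kw_k(S).$$
Then $W\in C^2$ and $0\le W'\le\varepsilon$. Choose $s\in J$ with $w_n''(s)<0$. The earlier terms are affine on $J$, so
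$$W''(s)=(1-\varepsilon)\varepsilon^n\big(w_n''(s)+O(\varepsilon)\big).$$
Fix $\varepsilon<p/(h+p+\theta)$ so small that $W''(s)<0$. Then choose $I=[\underline S,\bar S]\subset J$ around $s$, of length at most $\delta$, on which $W''<0$.

**Step 2: High demands reset the system.** Let demand be *low*, with density $\varphi$, with probability $\varepsilon$. Otherwise let it be *high*, with some density on $[\underline S,\infty)$.

Consider a constant level $x\in[\delta,\bar S]$. Every order is at least $\delta$. A high demand leaves at most $\bar S-\underline S\le\delta$ units, so all of them have age 1. This has two consequences.

- **(R1)** In a high period, $o_t=\xi_{t,1}(x-D_t)^+$.
- **(R2)** The next demand, being at least $\delta$, removes whatever survives. So $y_{t+1}=((x-D_{t+1})^+,0,\ldots)$, and all later costs are as from an empty start.

For $k<t$, period $t$ is the $k$-th in a run of low periods with probability $(1-\varepsilon)\varepsilon^k$. By (R2), its conditional expected outdating is then $w_k$. Hence, for $S\in I$,
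$$C(S)=(h+p)\mathbb E(S-D)^+-pS+\theta\alpha_1\mathbb E[(S-D)^+;\,D\ge\underline S]+\theta W(S).$$
Put $\kappa=h+p+\theta\alpha_1$. Differentiating gives
$$C'(S)=\kappa\big(F(S)-Q(S)\big),\qquad Q(S)=\frac{p+\theta\alpha_1\varepsilon-\theta W'(S)}{\kappa}.\tag{EC.3}$$
The function $Q$ does not depend on the high-demand density. The bounds on $W'$ and $\varepsilon$ give $\varepsilon<Q<1$. Define $\lambda=\frac12\min_IQ'$, which is positive.

**Step 3: Choosing the high demands.** Choose $\mu>0$ with $1-\mu>\max\{Q(\bar S),\,p/(h+p)\}$, and fix $\underline S<u<v<\bar S$. Let $\Lambda$ be the continuous function on $I$ that vanishes on $[u,v]$, is affine on each side, and satisfies
$$\Lambda(\underline S)=\varepsilon-Q(\underline S)<0,\qquad\Lambda(\bar S)=1-\mu-Q(\bar S)>0.$$

Set $c_0=\kappa\lambda$. Give $F_\psi$ density $\varepsilon\varphi$ below $\underline S$, spread mass $\mu$ uniformly over $[\bar S,\bar S+1]$, and put
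$$F_\psi=Q+\Lambda+\psi'/\kappa\quad\text{on }I.\tag{EC.4}$$
The values at the endpoints of $I$ are $\varepsilon$ and $1-\mu$, and the density on $I$ is at least $\lambda$. So $F_\psi$ is a distribution function satisfying Assumption 1(ii)–(iii).

By (EC.3), $C'=\kappa\Lambda+\psi'$ on $I$. By (3), the slope of $C$ is at most $(h+p+\theta)\varepsilon-p<0$ below $\underline S$, and at least $(h+p)(1-\mu)-p>0$ above $\bar S$. This proves the stated shape and Assumption 1(i). **Q.E.D.**

## Proof of Theorem 4

Define $\tilde{\mathcal R}_T=\sum_{t\le T}\mathbb E[C(S_t)-C^*]$. We first relate it to the regret.

**Lemma EC.1.** *Suppose Assumption 1(i)–(ii) holds. A cycle at level $S\in(0,\bar S]$ satisfies*
$$\mathbb E\ell=1/\mathbb P(D\ge S),\qquad\mathbb EG(x)=C(x)\,\mathbb E\ell\ \ (x\le S),\qquad\mathbb Eg=C'_-(S)\,\mathbb E\ell.$$
*Every cycle policy satisfies $|\mathbb E\sum_{t\le T}(c_t-C(S_t))|\le K_0/2$. Consequently, $|\mathcal R_T-\tilde{\mathcal R}_T|\le K_0$.*

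*Proof.* The length $\ell$ is geometric with parameter $\mathbb P(D\ge S)\ge\mu$. A demand of at least $S$ empties the level-$x$ system, so the renewal-reward theorem gives the second identity. Since $G$ is $K\ell$-Lipschitz, dominated convergence gives the third.

Let $T'$ be the end of the cycle containing period $T$. Whether a cycle starts by period $T$ is known before it starts. Hence $\mathbb E\sum_{t\le T'}(c_t-C(S_t))=0$. Each term is at most $2K\bar S$ in absolute value, and $\mathbb E(T'-T)\le1/\mu$. This gives the bound $K_0/2$. Applying it also to the constant level $S^*$ gives the last claim. **Q.E.D.**

**Part (a).** Put $\rho=(h+p)\lambda$ and $e_k=S_{(k)}-S^*$. The proof of Theorem 1 shows that the outdating part of $C$ is convex. So $C$ is convex, and it is $\rho$-strongly convex on $I$:
$$C'_-(S_{(k)})\,e_k\ge C(S_{(k)})-C^*+\tfrac\rho2e_k^2.$$
The projected update gives
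$$g_ke_k\le\tfrac{\rho k}2(e_k^2-e_{k+1}^2)+\frac{g_k^2}{2\rho k}.$$
Using Lemma EC.1, $\ell_k\ge1$ and $\mathbb Eg_k^2\le2K^2/\mu^2$, we obtain
$$\mathbb E\big[\ell_k(C(S_{(k)})-C^*)\big]\le\tfrac\rho2\,\mathbb E\big[(k-1)e_k^2-ke_{k+1}^2\big]+\frac{K^2}{\rho\mu^2k}.$$
The first $T$ cycles cover the first $T$ periods, and $C\ge C^*$. Summing over $k\le T$ gives $\tilde{\mathcal R}_T\le K^2(1+\log T)/(\rho\mu^2)$, and Lemma EC.1 finishes this part.

**Part (b), Algorithm 1.** Implied constants depend only on $K$, $\bar S$ and $\mu$. Condition on the history before stage $k$. Let $L_k\in[1,1/\mu]$ be the mean cycle length, and put $Z_k=\max_{A_k}|\hat G_k-L_kC|$. Since $G(0)=0$,
$$Z_k\le\int_0^{\max A_k}\big|\hat G_k'(x)-\mathbb E\hat G_k'(x)\big|\,\mathrm dx.$$
Here $|G'|\le K\ell$ and $\mathbb E\ell^4\le24/\mu^4$. The integrand is the absolute value of an average of $n_k$ i.i.d. centered variables, so its fourth moment is $O(n_k^{-2})$. Minkowski's inequality gives $\mathbb EZ_k^4=O(n_k^{-2})$.

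Let $\underline C_k=\min_{A_k}C$. The elimination rule has three consequences.

- Every $x\in A_{k+1}$ satisfies $C(x)\le\underline C_k+2\tau_k+2Z_k$.
- The minimizer of $\hat G_k$ survives, so $\underline C_{k+1}\le\underline C_k+2Z_k$.
- If $Z_k\le\tau_k$, the minimizer of $C$ on $A_k$ survives, so $\underline C_{k+1}=\underline C_k$.

The last two give
$$\mathbb E[\underline C_{k+1}-\underline C_k]\le2\,\mathbb EZ_k^4/\tau_k^3=O(n_k^{1/4}T^{-3/4}).$$
Only stages with $n_k\le2T$ can begin by period $T$, and $\underline C_1-C^*\le K\bar S/T$. Thus $\mathbb E\underline C_k-C^*=O(T^{-1/2})$ in all those stages.

Stage $k+1$ has conditional expected length at most $2n_k/\mu$. It therefore contributes
$$O\big(n_k(\tau_k+n_k^{-1/2}+T^{-1/2})\big)$$
to $\tilde{\mathcal R}_T$. These terms sum to $O(\sqrt T)$, and stage 1 contributes $O(1)$.

**Part (b), Algorithm 2.** At level $S$, a cycle has length one with probability $1/\mathbb E\ell$. By Lemma EC.1, $\hat g_i$ has conditional mean $C'_-(S)$ given its level $S$. Since $C$ is Lipschitz,
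$$\frac{\bar S-\underline S}n\sum_{i\le j}\hat g_i-\big(C(x_j)-C(x_0)\big)$$
is a sum of $j$ independent centered variables, each of variance $O(n^{-2})$. By Doob's inequality, its maximum absolute value over $j$ has mean $O(n^{-1/2})$.

The grid error is $O(1/n)$, so the final level has expected excess cost $O(n^{-1/2})$. Exploration takes at most $2n/\mu$ periods in expectation. Hence $\tilde{\mathcal R}_T=O(n+Tn^{-1/2})=O(T^{2/3})$. Lemma EC.1 completes both bounds. **Q.E.D.**

## Proof of Theorem 5

We use the standard inequalities $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $\mathrm{KL}\le\chi^2$ between total variation, relative entropy and chi-square divergence (Tsybakov 2009, Chapter 2).

**Two instances.** Take the construction in the proof of Theorem 3. Choose smooth functions $b_1,b_2,\zeta$ with values in $[0,1]$ and compact support in $(u,v)$ such that

- $b_1$ and $b_2$ have disjoint supports, and each attains the value 1;
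- $\zeta=0$ on the support of $b_1$, and $\zeta=1$ on the support of $b_2$.

Then $\zeta'$ vanishes on both supports. Fix $\gamma>0$ so small that
$$\psi_\pm=-\gamma(b_1+b_2)\pm\Delta\zeta$$
satisfy $|\psi_\pm''|\le c_0$ for all $\Delta\in(0,\gamma]$. Subscripts $\pm$ refer to the two distributions $F_{\psi_\pm}$.

The minima of $\psi_+$ and $\psi_-$ are $-\gamma$ and $-\gamma-\Delta$. By Theorem 3, on all of $[0,\infty)$,
$$\begin{aligned}C_+-C_+^*&\ge\gamma(1-b_1-b_2)+\Delta\zeta,\\ C_--C_-^*&\ge\gamma(1-b_1-b_2)+\Delta(1-\zeta).\end{aligned}\tag{EC.5}$$

Let $\mathcal K$ be the relative entropy of the law of $(S_1,\ldots,S_T)$ under $F_+$ with respect to its law under $F_-$. The statistic $T^{-1}\sum_t\zeta(S_t)$ lies in $[0,1]$, so its two expectations differ by at most $\sqrt{\mathcal K/2}$. Thus (EC.5) gives
$$\tilde{\mathcal R}_{T,+}+\tilde{\mathcal R}_{T,-}\ge\Delta T\big(1-\sqrt{\mathcal K/2}\big).\tag{EC.6}$$

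**Part (a).** The levels are functions of the demands, the spoilage fractions and the policy's random seed. Only the demand law differs between the two instances.

By (EC.4), the densities differ by $2\Delta\zeta''/\kappa$, and both are at least $\lambda$ where they differ. The chi-square bound gives $\mathcal K\le\beta_1T\Delta^2$ for a constant $\beta_1>0$.

Take $\Delta=(2\beta_1T)^{-1/2}$, which is at most $\gamma$ for large $T$. The right side of (EC.6) is then at least $\Delta T/2$. Lemma EC.1 gives the claim.

**Part (b).** In each period, give the policy the following signal: the vector $\xi_t$, the value of $D_t$ if it is low, and otherwise only whether $D_t\ge S_t$.

These signals determine the cycle lengths. They also determine the cycle subgradients, by the same rule in both instances. To see this, consider a cycle at level $S>0$ and the left derivative at $S$ of each period's cost.

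- In the final period, it is $-p$.
- In an earlier high period, necessarily $S>D_t\ge\underline S$, and (R1) gives $h+\theta\xi_{t,1}$.
- In an earlier low period, by (R2), it depends only on $S$ and on the demands and spoilage fractions since the last high period or the start of the cycle. All these demands are low.

The levels of a subgradient policy are therefore functions of past signals and its random seed.

Given the past, the two signal distributions differ only in the probabilities of the two high outcomes. These probabilities differ by $2\Delta|\zeta'(S_t)|/\kappa$. When $\zeta'(S_t)\ne0$, they equal $F_\pm(S_t)-\varepsilon\ge Q(u)-\varepsilon>0$ and $1-F_\pm(S_t)\ge\mu$.

The chain rule and the chi-square bound now give, for a constant $\beta_2>0$,
$$\mathcal K\le\beta_2\Delta^2\sum_{t\le T}\mathbb P_+\big(\zeta'(S_t)\ne0\big)\le\frac{\beta_2\Delta^2}{\gamma}\,\tilde{\mathcal R}_{T,+}.$$
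The last step uses (EC.5) and the fact that $b_1=b_2=0$ wherever $\zeta'\ne0$.

Take $\Delta=\gamma T^{-1/3}$. Either $\tilde{\mathcal R}_{T,+}\ge T^{2/3}/(2\beta_2\gamma)$, or $\mathcal K\le\frac12$ and the right side of (EC.6) is at least $\gamma T^{2/3}/2$. Lemma EC.1 again gives the claim.

**Part (c).** Let $\Phi_k(x)=\mathbb E(x-D_1-\cdots-D_k)^+$, and define
$$\Psi(x)=\theta\sum_{k\ge1}a^k\Phi_k(x),$$
$$\Gamma(S)=(h+p+\theta a)\Phi_1(S)-pS-\theta(1-a)\sum_{k\ge1}a^k\Phi_{k+1}(S).$$
The function $\Psi$ is nondecreasing and Lipschitz, with $\Psi(0)=0$.

Consider any policy, and let $x_t\le S_t$ be the total stock before ordering. We may assume $\mathbb ES_t<\infty$, since demand is bounded and the regret is otherwise infinite.

First let $m=\infty$. The fresh stock left after demand is $(S_t-D_t)^+-(x_t-D_t)^+$, and it expires with probability $a$. So $x_{t+1}$ is $(x_t-D_t)^+$ with probability $a$, and $(S_t-D_t)^+$ otherwise. Conditionally on the past and on $S_t$,
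$$\mathbb Ec_t=(h+p+\theta a)\Phi_1(S_t)-pS_t-\theta a\Phi_1(x_t),$$
$$\mathbb E\Psi(x_{t+1})=\theta(1-a)\sum_{k\ge1}a^k\Phi_{k+1}(S_t)+\Psi(x_t)-\theta a\Phi_1(x_t).$$
Thus $c_t+\Psi(x_t)-\Psi(x_{t+1})$ has conditional mean $\Gamma(S_t)$. In particular, $C=\Gamma$ when $m=\infty$.

For finite $m$, expiry at age $m$ can only raise $c_t$ and lower $x_{t+1}$, so the conditional mean is at least $\Gamma(S_t)$. Summing over $t$ shows that, for every policy and every $m\ge3$,
$$\mathbb E\sum_{t\le T}c_t\ge\sum_{t\le T}\mathbb E\,\Gamma(S_t).\tag{EC.7}$$

Now use the two instances built for $m=\infty$. They come from Case 1 of Theorem 2(b) with $n=2$, so $\bar S<\frac94<3\delta$. Any three consecutive demands total more than $\bar S$. Hence, at constant levels up to $\bar S$, no stock of age 3 or more remains after demand.

It follows that, for every $m\ge3$, we have $C=\Gamma$ on $[0,\bar S]$, and $C\ge\Gamma$ elsewhere by (EC.7). Assumption 1 therefore holds with the same $S^*$ and $C^*$. By (EC.7), and Lemma EC.1 applied to the constant level $S^*$,
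$$\mathcal R_T\ge\sum_{t\le T}\mathbb E[\Gamma(S_t)-C^*]-K_0/2.$$
Inequality (EC.5) holds for $\Gamma$ at all levels, and the entropy bound in part (a) did not use the cycle structure. The argument of part (a) thus applies to every policy. **Q.E.D.**
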